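# Confined Normalization: Unconditional and Optimal Error Bounds for Batch-Free Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Confined Normalization is a batch-free normalizer that stores fifteen numbers per feature. With averaging horizon $h$, it keeps the accumulated errors in the mean, the variance and both gradient orthogonality conditions below $\sqrt h$ on every stream. The corresponding guarantee for Online Normalization (Chiley et al., 2019) needs four assumptions and is of order $h\log h$. On bounded, slowly drifting data, our activations and gradients are within $O(1/h)$ of the ideal ones in mean square, at any fixed depth. We prove that this trade-off is optimal and find its exact constant for causal normalizers. For the original algorithm, we determine the exact stability threshold and the sharp order of the error in its first backward stage. We also show that its claimed zero-mean, unit-variance property is false.

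## 1 Introduction

Exact normalization of a dataset satisfies four identities. The outputs have zero mean and unit variance, and the back-propagated gradient is orthogonal both to the constants and to the outputs. A normalizer that sees one sample at a time can only limit how far it strays from these identities.

Chiley et al. [1] introduced Online Normalization with this aim. Their main formal result says that its outputs are asymptotically normalized, and that its gradients and accumulated orthogonality errors are bounded. It assumes bounded inputs and gradients, lower bounds on two running averages, and a decay factor close enough to one. It does not bound the distance to the ideal gradient.

We improve this result in two steps. First we analyze the unchanged algorithm. We remove one hypothesis, relax another to the exact threshold, and reduce the dependence on the dynamic range $R$ from superlinear to a sharp $\sqrt{\log R}$. The analysis also shows the limits of that algorithm. Its forward errors can grow linearly in time, and its backward error can grow exponentially.

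We then give an algorithm that bounds all four accumulated errors by any chosen $D\ge3$, with no assumptions. Such a bound could be met by ignoring the data, so the substance lies in how little accuracy it costs. We prove that the cost is $O(D^{-2})$, and that no normalizer does better. All streams are scalar, as in the proofs of [1]. The proofs are in the appendices.

## 2 Related work

Batch Normalization [2] enforces the four identities within each minibatch. Streaming Normalization [3] and Moving Average Batch Normalization [4] instead keep running averages of activation and gradient statistics. Our estimator follows this idea.

Online Normalization [1] feeds accumulated errors back through a control process, which is the other ingredient we inherit. PowerNorm [5, Theorem 4] proves bounded gradients for a similar backward recursion. These are the closest results we know. Lian and Liu [6] address a different question, the convergence of training on the fully normalized objective.

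The first backward stage of [1] is a least-mean-squares filter. Its energy identity, and the role of the number 2 in its stability, are classical [7]. Our addition is to use the excitation that the forward pass supplies automatically.

Our controller draws on work about confined random walks. Lifshits and Setterqvist [8] showed that a tangent feedback law is the least costly Markovian way to stay near a Wiener process. The tangent and the factor $\pi/2$ below come from that problem. Inverse-square trade-offs also occur in buffer control [9]. Smirnov and Vershynin [10] confine a walk by discarding steps, which we do on rare occasions. Normalization adds three difficulties: each scalar output drives two sums, one sum is quadratic in the output, and the distribution is unknown and moving.

## 3 Principles of streaming normalization

### 3.1 Ideal outputs and accumulated errors

At step $t$ a normalizer receives $x_t$ and emits $y_t$. It then receives a gradient $y_t'$ and emits $x_t'$. Its accumulated errors are

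$$S_t=(S_{t,1},\dots,S_{t,4})=\sum_{j=1}^t\big(y_j,\;y_j^2-1,\;x_j',\;x_j'y_j\big).\tag{1}$$

Fix a floor $C_\sigma>0$. For a law $P$ of an input and a gradient $(x,g)$, put $\sigma_P=\max\{\sqrt{\operatorname{Var}_Px},\,C_\sigma\}$ and

$$Z_P(x)=\frac{x-\mathbb E_Px}{\sigma_P},\qquad 
\Gamma_P(x,g)=\frac{g-\mathbb E_Pg-Z_P(x)\,\mathbb E_P[gZ_P]}{\sigma_P}.$$

When $\operatorname{Var}_Px\ge C_\sigma^2$, these are the ideal output and the ideal gradient [1, Claim 1], and

$$\mathbb E_PZ_P=\mathbb E_P[Z_P^2-1]=\mathbb E_P\Gamma_P=\mathbb E_P[\Gamma_PZ_P]=0.\tag{2}$$

We write

$$(v_1,v_2,v_3,v_4)(P)=\mathbb E_P\big(Z_P^2,\;(Z_P^2-1)^2,\;\Gamma_P^2,\;\Gamma_P^2Z_P^2\big).$$

On independent samples, even the ideal outputs make (1) a random walk, with step variances $v_i$. Bounding (1) therefore costs some accuracy. We measure accuracy with the long-run seminorms

$$\|X\|_p=\limsup_{T\to\infty}\Big(\frac1T\sum_{t=1}^T\mathbb E|X_t|^p\Big)^{1/p}.$$

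### 3.2 Bias in the forward pass

Let $\alpha_{\rm f}$ be the forward decay factor of [1], and let $a=1-\alpha_{\rm f}$. The forward pass of Online Normalization is

$$y_t=\frac{x_t-\mu_{t-1}}{\sigma_{t-1}},\qquad \mu_t=\mu_{t-1}+a\sigma_{t-1}y_t,\qquad \sigma_t^2=(1-a)(1+ay_t^2)\sigma_{t-1}^2.\tag{3}$$

Claims 4–6 and Property 1 of [1] assert that $y$ has limiting mean $0$ and variance $1/\alpha_{\rm f}$ whenever $x_t$ is bounded and $\sigma_t$ is bounded below. This fails for every $\alpha=\alpha_{\rm f}\in(0,1)$.

Take $n\ge3$, and define $s>1$ and $Y>0$ by

$$s^2=\frac{\alpha+\alpha^{2-n}}{1+\alpha}=\alpha(1+aY^2).$$

Start from $(\mu_0,\sigma_0)=(0,1)$ and repeat the input block $(Y,-\alpha Y,0,\dots,0)$ of length $n$. Then $(\mu_1,\sigma_1)=(aY,s)$, $\mu_2=0$, and $\sigma_2^2=(1+\alpha)s^2-\alpha=\alpha^{2-n}$. The state returns to $(0,1)$ at step $n$, and $\sigma_t\ge1$ throughout.

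The output block is $(Y,-Y/s,0,\dots,0)$. Its mean is $Y(1-1/s)/n>0$, and its variance is at least $Y^2(n-1)/n^2$. Both tend to infinity with $n$.

The proof of Claim 4 in [1] moves the time-dependent factor $1/\sigma$ outside a signed sum. The proof of Claim 6 drops an average that need not vanish.

### 3.3 Exploding errors in the backward pass

Let $b=1-\alpha_{\rm b}$, where $\alpha_{\rm b}$ is the backward decay factor. Starting from zero accumulators, the backward pass of [1] is

$$\begin{aligned}
\tilde x_t&=y_t'-b\,\varepsilon^{(y)}_{t-1}y_t,&\varepsilon^{(y)}_t&=\varepsilon^{(y)}_{t-1}+\tilde x_ty_t,\\
x_t'&=\tilde x_t/\sigma_{t-1}-b\,\varepsilon^{(1)}_{t-1},\qquad&\varepsilon^{(1)}_t&=\varepsilon^{(1)}_{t-1}+x_t'.
\end{aligned}\tag{4}$$

**Property 1 (sharp bounds for the original algorithm).** Let $0<a,b\le\frac12$ and $G>0$.

(a) Suppose that $|y_t'|\le G$, $\;C_\sigma\le\sigma_t\le RC_\sigma$ and $by_t^2\le2/(1+\theta)$ for all $t$, where $0<\theta\le1$. Put $M=\frac G\theta\sqrt{2+2\frac ba\log R}$. Then

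$$|\varepsilon^{(y)}_t|\le\frac Mb,\qquad|\varepsilon^{(1)}_t|\le\frac{2M}{bC_\sigma\sqrt\theta},\qquad|x_t'|\le\frac{G+M|y_t|+2M/\sqrt\theta}{C_\sigma}.$$

(b) For $\theta=1$ and all $R\ge2$, a bounded stream attains the first bound up to an absolute constant.

(c) If $bY^2\ge2$, there is a bounded stream with $|y_t|\le Y$, $|y_t'|\le G$ and $\sigma_t$ bounded above and away from zero, on which $|\varepsilon^{(y)}_t|\to\infty$. The growth is exponential if $bY^2>2$.

For comparison, suppose $|x_t|\le C_x$ and put $C_y=2C_x/C_\sigma$. The bound on $\varepsilon^{(y)}$ in [1] has order $GC_yb^{-1}\log(C_y/b)$. Part (a) applies with $R=C_y$, provided $|\mu_0|,\sigma_0\le C_x$. It needs no lower bound on running averages of $y_t^2$.

The argument in [1] requires $by_t^2\le1$, which is our case $\theta=1$. We read its Assumption 4 in this way, since the printed inequality appears to be a misprint.

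## 4 Confined Normalization

The hyperparameters are a horizon $h\ge2$, a budget $D\ge3$, a gain offset $\gamma\in(0,1]$ and the floor $C_\sigma$. Set

$$\omega=\frac\pi{2D},\qquad\Lambda=2+\sqrt{\frac D{\log D}},\qquad\Phi(s,s')=W(s)+W(s'),$$

where $W(s)=(\cos\omega s)^{-1/2}$ for $|s|<D$, and $W(s)=\infty$ otherwise.

The estimator is the exponentially weighted empirical law

$$\hat P_t=(1-h^{-1})\hat P_{t-1}+h^{-1}\delta_{(x_t,y_t')},\qquad\hat P_0=\delta_{(0,0)}.$$

The controller turns the accumulated errors (1) into four corrections:

$$f_{t,i}=\lambda_{t,i}\,\omega\tan(\omega S_{t-1,i}),\qquad\lambda_{t,i}=v_i(\hat P_{t-1})+\gamma.$$

The forward pass computes $\hat z_t=Z_{\hat P_{t-1}}(x_t)$, forms a proposal, and accepts it if the errors stay far enough from $\pm D$:

$$\hat y_t=\hat z_t-f_{t,1}-\tfrac12f_{t,2}\hat z_t,\qquad
y_t=\begin{cases}\hat y_t&\text{if }\Phi(S_{t-1,1}+\hat y_t,\;S_{t-1,2}+\hat y_t^2-1)\le\Lambda,\\-\operatorname{sgn}S_{t-1,1}&\text{otherwise.}\end{cases}$$

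Here $\operatorname{sgn}0=1$. The backward pass has the same form:

$$\hat x_t'=\Gamma_{\hat P_{t-1}}(x_t,y_t')-f_{t,3}-f_{t,4}\hat z_t,\qquad
x_t'=\begin{cases}\hat x_t'&\text{if }\Phi(S_{t-1,3}+\hat x_t',\;S_{t-1,4}+\hat x_t'y_t)\le\Lambda,\\0&\text{otherwise.}\end{cases}$$

In either pass, we call the second case a *rejection*.

### Formal properties

**Property 2 (unconditional bounds).** For all real streams $x_t,y_t'$, and all $t$ and $i$,

$$|S_{t,i}|<D,\qquad y_t^2<2D+1,\qquad|x_t'|<2D.$$

In particular, over any $n$ consecutive steps, the averages of $y$, $y^2-1$, $x'$ and $x'y$ are smaller than $2D/n$ in absolute value.

To speak of accuracy we need a distribution. Let all streams be adapted to a filtration $(\mathcal F_t)$, and write $\mathbb E_{t-1}$ for expectation given $\mathcal F_{t-1}$.

**Assumption 1.** There are adapted reference pairs $(x_t^*,g_t)$, with conditional laws $P_t$ given $\mathcal F_{t-1}$, such that:

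- $|x_t|,|y_t'|,|x_t^*|,|g_t|\le K$, where $K\ge2$, and $\operatorname{Var}_{P_t}x\ge C_\sigma^2$;
- the expectation under $P_t$ of each of the following monomials changes by at most $\delta$ per step:

$$x,\;x^2,\;x^3,\;x^4,\quad g,\;gx,\;gx^2,\;gx^3,\quad g^2,\;g^2x,\;g^2x^2.\tag{5}$$

The ideal outputs are $z_t=Z_{P_t}(x_t^*)$ and $r_t=\Gamma_{P_t}(x_t^*,g_t)$. For a single layer, the reference pair is the actual pair. In a network, it is the pair that this layer would see under ideal normalization.

**Property 3 (accuracy).** Let Assumption 1 hold with $(x_t^*,g_t)=(x_t,y_t')$.

(a) If $h^{-1/2}+h\delta\le K/D$, then

$$\|y-z\|_2^2+\|x'-r\|_2^2\le C/D^2,$$

where $C$ depends only on $K,C_\sigma,\gamma$. This covers $D=\sqrt h$ with $\delta\le h^{-3/2}$. The long-run expected frequency of rejections is at most $D^{-5/2}(\log D)^{O(1)}$.

(b) If $P_t=P$ is fixed, $D\to\infty$ and $h/D^2\to\infty$, then with $v_i=v_i(P)$,

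$$\begin{aligned}
\|y-z\|_2^2&\le\Big((1+\gamma)^2+\tfrac14(v_2+\gamma)^2+o(1)\Big)\omega^2,\\
\|x'-r\|_2^2&\le\Big((v_3+\gamma)^2+(v_4+\gamma)^2+o(1)\Big)\omega^2.
\end{aligned}$$

Now consider a fixed feedforward network on a finite dataset, sampled uniformly and independently. Between normalizers, let the layer maps and the loss be $C^2$ in the weights and activations. Let $\mathcal L(w)$ be the average loss when every normalizer uses exact dataset statistics. Assume that all these exact variances are at least $C_\sigma^2$ on a compact convex set $\mathcal W$.

**Property 4 (networks).** Use Confined Normalization with $D=\sqrt h\ge3$ at every normalizer. Let the weights $w_t\in\mathcal W$ be $\mathcal F_{t-1}$-measurable, with $|w_{t+1}-w_t|\le h^{-3/2}$. Then the computed weight gradient $w_t'$ satisfies

$$\big\|\mathbb E_{t-1}w_t'-\nabla\mathcal L(w_t)\big\|_2^2=O(1/h).$$

The constant may depend on the network, the data, $\mathcal W$, $C_\sigma$ and $\gamma$.

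**Property 5 (optimality).** Fix a law $P$ with bounded support and $\operatorname{Var}_Px\ge C_\sigma^2$. Let $(x_t,y_t')$ have law $P$ and be independent of $\mathcal F_{t-1}$. Consider any adapted outputs with $|S_{t,i}|\le D$ almost surely for all $t,i$. As $D\to\infty$,

$$\|y-z\|_2^2\ge\big(1+\tfrac14v_2^2-o(1)\big)\omega^2,\qquad\|x'-r\|_2^2\ge\big(v_3^2-o(1)\big)\omega^2.$$

If also $\|y-z\|_2^2\le(1+\frac14v_2^2+\kappa)\omega^2$ for a fixed $\kappa\ge0$, then

$$\|x'-r\|_2\ge\Big(\sqrt{v_3^2+v_4^2}-\sqrt{\kappa v_3}-o(1)\Big)\omega.$$

These lower bounds allow randomization, unlimited memory and knowledge of $P$. Letting $\gamma\to0$ after $D\to\infty$ in Property 3(b), we find that the least possible mean-square forward error is

$$\Big(1+\frac{(\text{kurtosis}-1)^2}4+o(1)\Big)\frac{\pi^2}{4D^2}.$$

Among normalizers attaining it, the least backward error is $(v_3^2+v_4^2+o(1))\,\pi^2/(4D^2)$. Confined Normalization approaches both constants without knowing $P$.

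### Memory requirements

The quantities $Z_P$, $\Gamma_P$ and $v_i(P)$ depend on $P$ only through the eleven moments (5). The state is therefore eleven running averages and four accumulators per feature. Each step uses a constant number of operations.

## 5 Comparison

The table compares the algorithms at a common horizon $h=1/a=1/b$, with $D=\sqrt h$. We treat $G$ and $C_\sigma$ as constants. The gradient rows refer to each algorithm's own accumulators, (4) or (1).

| | Online Normalization, as stated in [1] | Online Normalization, this paper | Confined Normalization |
|---|---|---|---|
| Accumulated mean error | $O(Rh)$ | can grow linearly | $<\sqrt h$ |
| Limiting variance | $1/\alpha_{\rm f}$ | can be arbitrarily large | exactly $1$ |
| Gradient accumulators | $O(Rh\log(Rh))$ for $\varepsilon^{(y)}$ | $\Theta(h\sqrt{1+\log R})$ in the worst case | $<\sqrt h$ |
| Conditions for that bound | four assumptions | those of Property 1(a), fixed $\theta$ | none |
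| Mean-square distance to the ideal gradient | not bounded | not studied | $O(1/h)$, by Property 3 |

The instability occurs at practical settings. The fully connected experiment of [1] uses $a=0.001$ and $b=0.01$. Take $Y=15$ in Property 1(c), which gives a feature that fires about once in 200 samples. Its running standard deviation varies by a factor below $1.11$, yet each firing multiplies $|\varepsilon^{(y)}|$ by at least $1.25$. With $h=1000$, all four accumulators of Confined Normalization stay below $32$ on every stream.

## 6 Conclusion

A constant-memory normalizer can satisfy all four identities of normalization up to an accumulated error $D$ on every stream. On stationary data the necessary and sufficient loss of accuracy has order $D^{-2}$, with an explicit constant.

Our accuracy bounds are long-run averages under Assumption 1, and we have not tracked their dependence on depth. We do not treat multi-valued samples or layer scaling, and we make no empirical claims.

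## References

[1] V. Chiley, I. Sharapov, A. Kosson, U. Koster, R. Reece, S. Samaniego de la Fuente, V. Subbiah, M. James. Online Normalization for Training Neural Networks. NeurIPS, 2019. arXiv:1905.05894.

[2] S. Ioffe, C. Szegedy. Batch Normalization: Accelerating Deep Network Training by Reducing Internal Covariate Shift. ICML, 2015.

[3] Q. Liao, K. Kawaguchi, T. Poggio. Streaming Normalization: Towards Simpler and More Biologically-plausible Normalizations for Online and Recurrent Learning. arXiv:1610.06160.

[4] J. Yan, R. Wan, X. Zhang, W. Zhang, Y. Wei, J. Sun. Towards Stabilizing Batch Statistics in Backward Propagation of Batch Normalization. arXiv:2001.06838.

[5] S. Shen, Z. Yao, A. Gholami, M. Mahoney, K. Keutzer. PowerNorm: Rethinking Batch Normalization in Transformers. ICML, 2020. arXiv:2003.07845.

[6] X. Lian, J. Liu. Revisit Batch Normalization: New Understanding from an Optimization View and a Refinement via Composition Optimization. arXiv:1810.06177.

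[7] A. H. Sayed. *Fundamentals of Adaptive Filtering.* Wiley, 2003.

[8] M. Lifshits, E. Setterqvist. Energy of taut strings accompanying Wiener process. arXiv:1405.1651.

[9] R. Berry, R. Gallager. Communication over fading channels with delay constraints. *IEEE Transactions on Information Theory* 48, 2002.

[10] G. Smirnov, R. Vershynin. Discrepancy and Fisher information. arXiv:2605.13107.

## Appendix A. Properties of the original algorithm

Put $m_t=b\varepsilon^{(y)}_t$. By (4),

$$m_t=m_{t-1}+b\tilde x_ty_t=(1-by_t^2)m_{t-1}+by_t'y_t,\qquad m_0=0.\tag{6}$$

**Claim 1.** The bounds of Property 1(a) hold.

*Proof.* Fix $t$ and let $Q_j=\prod_{k=j+1}^t|1-by_k^2|$. For $0\le u\le2/(1+\theta)$ we have $|1-u|\le1-\theta u$. Hence $Q_j-Q_{j-1}\ge\theta by_j^2Q_j$, and telescoping gives $\sum_{j=1}^tby_j^2Q_j\le1/\theta$.

Taking logarithms in (3),

$$-2\log R\le\log(\sigma_t^2/\sigma_j^2)\le-a(t-j)+a\sum_{k=j+1}^ty_k^2.$$

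With $n_0=(2/a)\log R$, this gives $Q_j\le\min\{1,e^{-\theta b(t-j-n_0)}\}$. Comparison with an integral yields

$$\sum_{j=1}^tbQ_j\le b+bn_0+1/\theta\le(2+bn_0)/\theta.$$

By (6) and Cauchy–Schwarz, $|m_t|\le G\sum_jb|y_j|Q_j\le M$.

For the second stage, use $m_{j-1}y_j=y_j'-\tilde x_j$ and $2-by_j^2\ge\theta$ to get

$$m_j^2-m_{j-1}^2=2b\tilde x_jy_j'-b(2-by_j^2)\tilde x_j^2\le\frac{2b}\theta G^2-\frac{\theta b}2\tilde x_j^2.$$

Summation by parts gives $\sum_{j=1}^t(1-b)^{t-j}(m_{j-1}^2-m_j^2)\le M^2$. Therefore

$$b\sum_{j=1}^t(1-b)^{t-j}\tilde x_j^2\le\frac{2M^2}\theta+\frac{4G^2}{\theta^2}\le\frac{4M^2}\theta.$$

Since $\varepsilon^{(1)}_t=\sum_j(1-b)^{t-j}\tilde x_j/\sigma_{j-1}$, Cauchy–Schwarz gives $b|\varepsilon^{(1)}_t|\le2M/(C_\sigma\sqrt\theta)$. The bound on $x_t'$ now follows from (4). ∎

Any sequence $y_t$ is produced by the inputs $x_t=\mu_{t-1}+\sigma_{t-1}y_t$. We may therefore specify examples through $y_t$.

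**Claim 2.** Property 1(b) holds.

*Proof.* We use two streams, both with $y_t'=(-1)^tG$ and $(\mu_0,\sigma_0)=(0,RC_\sigma)$.

First take $y_t=(-1)^t(1-a)^{-1/2}$. Then $\sigma_t$ is constant, $by_t^2\le1$, and $m_t\to G\sqrt{1-a}\ge G/\sqrt2$.

Next let $n=\lfloor a^{-1}\log R\rfloor\ge(2a)^{-1}\log R$. If $bn<1$, the first stream already proves the claim. Otherwise take $y_t=(-1)^t(bn)^{-1/2}$ for $t\le n$, and then continue as in the first stream. Up to step $n$, $\sigma_t$ decreases and $\sigma_t^2\ge e^{-2an}\sigma_0^2\ge C_\sigma^2$. By (6),

$$m_n=G\sqrt{bn}\,\big(1-(1-1/n)^n\big)\ge(1-e^{-1})G\sqrt{bn}.$$

Both input streams are eventually periodic, hence bounded. ∎

**Claim 3.** Property 1(c) holds.

*Proof.* Start from $(\mu_0,\sigma_0)=(0,1)$. Put $y_t=0$ if $\sigma_{t-1}>1$, and $y_t=-Y\operatorname{sgn}\mu_{t-1}$ otherwise. Since $Y^2\ge4$, we have $(1-a)(1+aY^2)>1$. By induction,

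$$1-a\le\sigma_t^2\le(1-a)(1+aY^2),\qquad|\mu_t|\le aY.$$

Thus the inputs are bounded, and nonzero outputs recur with bounded gaps.

At each nonzero output, choose $y_t'=\pm G$ so that the two terms on the right of (6) do not have opposite signs. Then $|m_t|=(bY^2-1)|m_{t-1}|+bGY$. At all other steps $m_t=m_{t-1}$. ∎

Claims 1–3 prove Property 1.

## Appendix B. Properties of Confined Normalization

**Claim 4.** On every stream, $\Phi(S_{t,1},S_{t,2})\le\Lambda+\omega^2$ and $\Phi(S_{t,3},S_{t,4})\le\Lambda$.

*Proof.* Each potential is at most $\Lambda$ initially and after each acceptance. A backward rejection changes nothing. A run of forward rejections leaves $S_{t,2}$ fixed, and keeps $|S_{t,1}|$ at most the larger of $1$ and its value before the run. The whole run therefore raises $\Phi$ by at most

$$W(1)-1\le(1-\omega^2/2)^{-1/2}-1\le\omega^2.\qquad∎$$

A finite potential means $|S_{t,i}|<D$. Taking differences bounds $y_t^2-1$ and $x_t'$. This proves Property 2.

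**Conventions.** For the rest of this appendix, Assumption 1 holds and $\rho:=h^{-1/2}+h\delta\le K/D$. We take $D$ large, since for bounded $D$ the conclusions follow from Property 2. Constants $c,C>0$ do not depend on $D,h,t$, and $\tilde O$ hides powers of $\log D$.

Call a process $X$ *small* if $\|X\|_2=O(\omega)$ and $\|X\|_{5/2}=\tilde O(\omega)$. Call it *negligible* if also $\|X\|_2=o(\omega)$. By the inequalities of Minkowski and Jensen, both classes are closed under sums, bounded multipliers, conditional expectation, and exponential averaging of past values.

Claim 4 gives

$$\omega\sec(\omega S_{t,i})\le\omega(\Lambda+1)^2=O(1/\log D).\tag{7}$$

The gains lie in $[\gamma,C]$, so $|f_{t,i}|=o(1)$ uniformly. Hence all proposals and outputs are bounded by a constant. Because of the floor $C_\sigma$, the quantities $Z_P$, $\Gamma_P$ and $v_i(P)$ are bounded Lipschitz functions of their arguments and of the moments (5), for arguments and laws in $[-K,K]^2$.

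Let $\beta_t$ be the largest difference between $\hat P_{t-1}$ and $P_t$ in the moments (5). Let $\beta_t^x$ be the same quantity for the first four moments only.

**Claim 5.** If $x-x^*$ is small, so is $\beta^x$. If $y'-g$ is also small, so is $\beta$. When $\rho=o(\omega)$, the same statements hold with "negligible" in place of "small".

*Proof.* For a monomial $\phi$ in (5), let $\bar\phi_t=\mathbb E_{P_t}\phi$ and $\alpha=1-1/h$. The difference in this moment equals

$$-\alpha^{t-1}\bar\phi_t+\sum_{j<t}\frac{\alpha^{t-1-j}}h\Big(\big[\phi(x_j,y_j')-\phi(x_j^*,g_j)\big]+\big[\phi(x_j^*,g_j)-\bar\phi_j\big]+\big[\bar\phi_j-\bar\phi_t\big]\Big).$$

The initial term has zero seminorm. The first bracket is at most $C(|x_j-x_j^*|+|y_j'-g_j|)$ in absolute value, and the second summand is absent for the first four monomials.

The second brackets are bounded martingale differences, and their squared weights sum to at most $1/h$. By the Azuma–Hoeffding inequality, their contribution has $L^{5/2}$ norm $O(h^{-1/2})$.

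The third bracket is at most $(t-j)\delta$ in absolute value, and contributes at most $h\delta$. ∎

The next claim treats either pass. In it, $S_t$, $f_t$ and $\lambda_t$ denote only the two coordinates of that pass. Let $\xi_t\in\mathbb R^2$ be the proposed increment of $S_t$, and let $J_t$ be the indicator of rejection.

**Claim 6.** Suppose $e_t\ge0$ is small and $\mathcal F_{t-1}$-measurable, and that both coordinates satisfy

$$|\mathbb E_{t-1}\xi_{t,i}+f_{t,i}|\le e_t+C|f_t|^2,\qquad\mathbb E_{t-1}\xi_{t,i}^2\le\lambda_{t,i}+e_t.\tag{8}$$

Then $f$ is small, $J$ and $|f|^2$ are negligible, and $\|J\|_1=\tilde O(D^{-5/2})$.

If moreover $e$ is negligible and $|\lambda_{t,i}-\lambda_i^*|\le e_t$ for constants $\lambda_i^*\ge\gamma$, then $\|f_i\|_2\le(\lambda_i^*+o(1))\omega$.

*Proof.* A move of bounded length changes $\cos\omega s$ by $O(\omega)$. By (7), such a move from $S_{t-1,i}$ stays in $(-D,D)$ and changes $\sec\omega s$ by a factor $1+o(1)$, uniformly. This controls the Taylor remainders below.

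*Step 1: rejections are rare.* Direct differentiation gives

$$W'=\tfrac\omega2W\tan\omega s,\qquad W''=\tfrac{\omega^2}4(3W^5-W),\qquad\tan^2\omega s=W^4-1.$$

Fix a coordinate, evaluate $W$ at $s=S_{t-1,i}$, and drop the indices on $\xi,\lambda,e$. We have $|W'|\le\omega W^3/2$. Along the proposed move, the second derivative is at most $\frac45\omega^2W^5$. By (8),

$$\begin{aligned}
\mathbb E_{t-1}W(s+\xi)-W&\le-\tfrac\lambda2\omega^2(W^5-W)+\tfrac\omega2W^3(e+C|f_t|^2)+\tfrac25\omega^2W^5(\lambda+e)\\
&\le-\tfrac\gamma{10}\omega^2W^5+C\omega^2W+C\omega W^3(e+|f_t|^2).
\end{aligned}$$

The last line uses $\omega W^2=o(1)$.

Write $\Phi=\Phi(S_{t-1})$. The two values of $W^5$ sum to at least $\Phi^5/16$. Also $|f_t|\le C\omega\Phi^2$, so

$$\omega\Phi^3|f_t|^2\le C(\omega\Phi^2)\,\omega^2\Phi^5=o(1)\,\omega^2\Phi^5.$$

A rejected proposal has potential above $\Lambda$. By Claim 4, we therefore always have $\Phi(S_t)\le\Phi(S_{t-1}+\xi_t)+\omega^2$. Add the two coordinates and apply Young's inequality to the terms $\Phi$ and $(e_t/\omega)\Phi^3$. This gives

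$$\mathbb E_{t-1}\Phi(S_t)-\Phi\le\omega^2\big(-c\,\Phi^5+C+C(e_t/\omega)^{5/2}\big).$$

The expected left side telescopes, and $\Phi$ is bounded for fixed $D$. Averaging over time gives $\|\Phi\|_5^5=\tilde O(1)$, and hence $\|f\|_{5/2}=\tilde O(\omega)$.

A rejection requires $\Phi\ge\Lambda/2$. By Markov's inequality, $\|J\|_1=\tilde O(\Lambda^{-5})=\tilde O(D^{-5/2})$. Thus $\|J\|_2=\tilde O(D^{-5/4})$ and $\|J\|_{5/2}=\tilde O(\omega)$, so $J$ is negligible.

*Step 2: the size of the correction.* Let $U(s)=-\log\cos\omega s$ and $\tau_t=U'(S_{t-1,i})$. Then $f_{t,i}=\lambda\tau_t$ and $U''=\omega^2+(U')^2$. By (7), $U'=o(1)$ within bounded distance of $S_{t-1,i}$. A rejection therefore changes the new value of $U$ by at most $C$.

Apply Taylor's formula and (8). We bound $|f_t|^2|\tau_t|\le C|f_t|^{5/2}$ and $\omega^2+\tau_t^2\le\omega+|\tau_t|$, and obtain

$$\begin{aligned}
\mathbb E_{t-1}U(S_{t,i})-U(S_{t-1,i})\le{}&-\lambda\tau_t^2+\big(\tfrac12+o(1)\big)\lambda(\omega^2+\tau_t^2)\\
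&+Ce_t(\omega+|\tau_t|)+C|f_t|^{5/2}+C\,\mathbb E_{t-1}J_t.
\end{aligned}$$

By Step 1, the last two terms have time average $o(\omega^2)$. Averaging gives

$$\|\lambda\tau^2\|_1\le\omega^2\|\lambda\|_1+C\|e\|_2(\omega+\|\tau\|_2)+o(1)\big(\omega^2+\|\tau\|_2^2\big).\tag{9}$$

Since $\gamma\le\lambda\le C$ and $\|e\|_2=O(\omega)$, we get $\|\tau\|_2=O(\omega)$. Thus $f$ is small. As $|f|=o(1)$ uniformly, $|f|^2$ is negligible.

Under the additional hypothesis, replacing $\lambda$ by $\lambda_i^*$ in (9) costs $o(\omega^2)$. So $\|\tau\|_2\le(1+o(1))\omega$. Finally, $|\tau_t|\le1$ gives $\|f_i\|_2\le\lambda_i^*\|\tau\|_2+\|e\|_2$. ∎

We now check (8) for each pass, omitting the index $t$ where it is clear.

**Claim 7.** If $x-x^*$ is small, then $y-z$ is small. In the setting of Property 3(b), the stated forward bound holds.

*Proof.* Put $p=\beta^x+|x-x^*|$, which is small by Claim 5. By the Lipschitz property of $Z_P$,

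$$\hat y=(1-\tfrac12f_2)z-f_1+O(p).$$

Using (2),

$$\mathbb E_{t-1}\hat y=-f_1+O(\mathbb E_{t-1}p),\qquad
\mathbb E_{t-1}[\hat y^2-1]=-f_2+f_1^2+\tfrac14f_2^2+O(\mathbb E_{t-1}p).$$

The proposed increment differs from $(z,z^2-1)$ by $o(1)+O(p)$. For $i=1,2$, its second moments are therefore at most $v_i(P_t)+o(1)+C\,\mathbb E_{t-1}p$. Meanwhile $\lambda_i=v_i(P_t)+\gamma+O(\beta^x)$.

The offset $\gamma$ absorbs the $o(1)$ term, so (8) holds with $e=C\,\mathbb E_{t-1}p$. With $J^{\rm f}$ the indicator of a forward rejection,

$$y-z=-f_1-\tfrac12f_2z+O(p+J^{\rm f}).\tag{10}$$

This is small by Claim 6.

In the setting of Property 3(b), $p$ is negligible and we can take $\lambda_i^*=v_i+\gamma$, where $v_1=1$. The bound follows from Claim 6 and the identity $\mathbb E_{t-1}(f_1+\frac12f_2z)^2=f_1^2+\frac14f_2^2$. ∎

**Claim 8.** If $x-x^*$ and $y'-g$ are small, then $x'-r$ is small. In the setting of Property 3(b), the stated backward bound holds.

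*Proof.* Put

$$q=\beta+|x-x^*|+|y'-g|+J^{\rm f}+f_1^2+f_2^2.$$

This is small by Claims 5–7, and $\hat x'=r-f_3-f_4z+O(q)$. By (2) and (10),

$$\begin{aligned}
\mathbb E_{t-1}\hat x'&=-f_3+O(\mathbb E_{t-1}q),\\
\mathbb E_{t-1}[\hat x'y]&=-f_4+f_1f_3+\tfrac12f_2f_4+O(\mathbb E_{t-1}q).
\end{aligned}$$

The forward corrections contribute no first-order term, because $r$ is orthogonal to $1$ and $z$. The two products are at most $f_3^2+f_4^2+\mathbb E_{t-1}q$ in total absolute value.

The proposed increment differs from $(r,rz)$ by $o(1)+O(q)$. As in Claim 7, (8) holds for $i=3,4$ with $e=C\,\mathbb E_{t-1}q$. With $J^{\rm b}$ the indicator of a backward rejection,

$$x'-r=-f_3-f_4z+O(q+J^{\rm b}),$$

which is small by Claim 6.

In the setting of Property 3(b), $q$ is negligible. The bound follows from Claim 6 and $\mathbb E_{t-1}(f_3+f_4z)^2=f_3^2+f_4^2$. ∎

Claims 6–8 prove Property 3.

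**Claim 9.** In the setting of Property 4, every activation and every gradient differs from its ideal value by a small process.

*Proof.* At each normalizer, let $(x_t^*,g_t)$ be the input and incoming gradient of the ideally normalized network, at weights $w_t$ on the current sample. For each sample these are $C^1$ functions of $w$ near $\mathcal W$. They are therefore bounded and Lipschitz on $\mathcal W$, which gives $\delta=O(h^{-3/2})$ and $\rho=O(1/D)$.

Proceed forward through the network. Suppose the inputs of a normalizer are bounded uniformly in $D$ and have small errors. Its outputs then have the same two properties, by (7) and Claim 7. This step uses only the forward moments, so it needs no information about gradients. The next layer map is Lipschitz on bounded sets and preserves both properties.

Now proceed backward. The derivatives of the loss and of the layer maps are bounded and Lipschitz on bounded sets. Backpropagation through them therefore preserves boundedness and small errors. By (7) and Claim 8, so does backpropagation through a normalizer.

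There are finitely many layers, so one constant $K$ serves for all of them. ∎

For a finite dataset, exact backpropagation through a normalizer is the map $\Gamma_P$, with $P$ the empirical law [1, Claim 1]. The ideal per-sample weight gradient therefore has conditional expectation $\nabla\mathcal L(w_t)$. Claim 9 and Jensen's inequality prove Property 4.

## Appendix C. Lower bounds

**Claim 10.** For each $D$, let $S_t\in[-D,D]$ be adapted, with increments $\xi_t$. Let $\zeta_t$ be adapted with $|\zeta_t|\le B$ and $\mathbb E_{t-1}\zeta_t^2=v$, where $B$ and $v$ are fixed. Let $d_t$ be $\mathcal F_{t-1}$-measurable. Suppose that, as $D\to\infty$,

$$\|\xi-\zeta\|_1=o(1),\qquad\|\mathbb E_{t-1}\xi_t-d_t\|_1=o(\omega).$$

Then

$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb Ed_t^2\ge(v^2-o(1))\omega^2.$$

*Proof.* We may assume $v>0$. Fix $\theta\in(0,1)$ and let $U(s)=-\log\cos(\theta\omega s)$. Then $U''=\theta^2\omega^2+(U')^2$. On $[-D,D]$, the $k$-th derivative of $U$ is $O_\theta(\omega^k)$ for $k\le3$.

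Write $s=S_{t-1}$, and let $\bar\xi$ be $\xi_t$ clipped to $[-B,B]$. By convexity, the remainder $U(s+u)-U(s)-U'(s)u$ increases as $u$ moves away from zero. Hence

$$U(S_t)-U(s)\ge U'(s)\xi_t+\tfrac12U''(s)\bar\xi^2-O_\theta(\omega^3).$$

Also $\bar\xi^2\ge\zeta_t^2-2B|\xi_t-\zeta_t|$. So there is a process $E_t$ with $\|E\|_1=o(\omega^2)$ such that

$$\begin{aligned}
\mathbb E_{t-1}U(S_t)-U(s)&\ge U'(s)d_t+\tfrac v2\big(\theta^2\omega^2+U'(s)^2\big)-E_t\\
&\ge\tfrac v2\theta^2\omega^2-\frac{d_t^2}{2v}-E_t.
\end{aligned}$$

Since $U$ is bounded, the expected left side has time average zero. This proves the bound with $\theta^2v^2$ in place of $v^2$. Now let $\theta\to1$. ∎

*Proof of Property 5.* Put $\Delta=y-z$ and $\Delta'=x'-r$. In each assertion we may assume that the errors involved have seminorm $\|\cdot\|_2=O(\omega)$, since otherwise there is nothing to prove.

Apply Claim 10 to the coordinates of (1), with $\zeta=z,\;z^2-1,\;r,\;rz$ respectively, and with

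$$d_1=\mathbb E_{t-1}\Delta,\qquad d_2=2\,\mathbb E_{t-1}[z\Delta],\qquad d_3=\mathbb E_{t-1}\Delta',\qquad d_4=\mathbb E_{t-1}[z\Delta']+k,$$

where $k=\mathbb E_{t-1}[r\Delta]$. In each case $\|\xi-\zeta\|_1=O(\omega)$. By (2), the differences $\mathbb E_{t-1}\xi-d$ are $0$, $\mathbb E_{t-1}\Delta^2$, $0$ and $\mathbb E_{t-1}[\Delta\Delta']$, all with $\|\cdot\|_1=O(\omega^2)$. So the lower time average of $\mathbb Ed_i^2$ is at least $(v_i^2-o(1))\omega^2$. The cases $i=1,2$ involve only $\Delta$, and the case $i=3$ involves only $\Delta'$.

Given $\mathcal F_{t-1}$, the variables $1,z,r$ are orthogonal. Bessel's inequality gives

$$\mathbb E_{t-1}\Delta^2\ge d_1^2+\tfrac14d_2^2+k^2/v_3,\qquad\mathbb E_{t-1}\Delta'^2\ge d_3^2+(d_4-k)^2.$$

If $v_3=0$, then $k=0$ and its term is omitted. The first two assertions follow.

Under the additional hypothesis, the first inequality gives $\|k\|_2^2\le(\kappa+o(1))v_3\omega^2$. The second inequality and Minkowski's inequality give

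$$\|\Delta'\|_2+\|k\|_2\ge\|(d_3,d_4)\|_2\ge\Big(\sqrt{v_3^2+v_4^2}-o(1)\Big)\omega.\qquad∎$$

The order $D^{-2}$ is necessary even for methods that see future samples, such as batch methods. Take any window of $n=\lceil16D^2\rceil$ steps. On it, $\sum z_t$ has $L^2$ norm $\sqrt n$, while $|\sum y_t|\le2D\le\sqrt n/2$. By Cauchy–Schwarz, the average of $\mathbb E(y_t-z_t)^2$ over the window is at least $1/(4n)$.
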